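# The Instanton Gas of the Heisenberg Model on a Large Torus at Low Temperature

Claude

*Autonomous unpublished manuscript*

We study the classical nearest-neighbour Heisenberg model on an $L\times L$ torus, $L$ even, as $L\to\infty$ with inverse temperature $(\log L)^A\le\beta\ll L^2$, where $A$ is an absolute constant. For each fixed degree $D\ge2$ we find the exact asymptotics of the Gibbs measure near any compact set of Belavin–Polyakov instantons. The zeros and poles of the instanton form the Coulomb gas predicted by Fateev, Frolov and Schwarz and by Berg and Lüscher, with fugacity $16\sqrt2\,e^{\pi/2-1}\beta Le^{-2\pi\beta}$. An explicit lattice correction appears when $\beta$ is of order $L^2$. The main tool is a coupling of the spins and their currents with two Gaussian free fields.

**KEY WORDS:** Heisenberg model, Belavin–Polyakov instantons, Coulomb gas, spin waves, Gaussian domination.

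## INTRODUCTION

The topological excitations of the two-dimensional Heisenberg model are the instantons of Belavin and Polyakov [2]. In a stereographic coordinate on the sphere of spins, an instanton of degree $D$ is a meromorphic function with $D$ zeros $a_i$ and $D$ poles $b_j$. Its energy is $4\pi D$ wherever these points lie, so their distribution has to be decided by entropy. In 1979 Fateev, Frolov and Schwarz [10] and Berg and Lüscher [3] computed this entropy in the Gaussian approximation to the formal functional integral. They found the weight

$$\frac{\lambda^{2D}}{(D!)^2}\;\frac{\prod_{i<j}|a_i-a_j|^2|b_i-b_j|^2}{\prod_{i,j}|a_i-b_j|^2}$$

of a neutral Coulomb gas (see also [22, Chap. 6]). The corresponding determinants on a torus were computed in [24, 26].

El Bouanani and Rouleux [9, Sec. 5], [8] looked for instantons numerically in a lattice spin system with Kac interaction. They recall the Coulomb gas as a heuristic, and they leave open how instantons respond to temperature. Here we ask whether the Coulomb gas describes an actual Gibbs measure, that of the nearest-neighbour model.

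There are two obstacles. First, on a lattice of side $L$ the anharmonic terms contribute about $L^2/\beta$ to the logarithm of the partition function, while the Coulomb energy is of order one. Second, the lattice has no true topological sectors. An instanton lowers its energy by shrinking, and can unwind at the lattice scale [4, 16]. The meaning of the instanton gas in the full model is indeed still debated [18].

We prove that the prediction is asymptotically exact on an even torus, for fixed $D\ge2$, locally on the space of instantons, throughout the range $(\log L)^A\le\beta\ll L^2$. We also determine $\lambda$. This gives the probability of events of size about $e^{-4\pi D\beta}$ with a relative error tending to zero.

The rigorous theory of the model has advanced quickly. Exponential decay of correlations is now known (see [7] and the work of OpenAI discussed there), and a continuum limit is constructed in [19]. At low temperature the spins converge locally to a free field [1], and their regularity is studied in [13]. To our knowledge, none of these works gives the probability or the law of an instanton. The closest result in spirit is that of Hairer and Seong [14] on Ginzburg–Landau vortices. There the degree is imposed at the boundary, the positions are selected by energy, and $\beta$ is at least a power of the ratio of scales.

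The paper is organized as follows.

In Sec. 1 we define the instanton gas on the torus and state the theorem.

In Sec. 2 we write the gas as a ratio of determinants. This is the classical computation, repeated because we need its constants.

In Sec. 3 we compare the lattice determinants with the continuous ones.

In Sec. 4 we couple the Gibbs measure with free fields, accurately enough to control the currents $\sigma_x\times\sigma_y$. This removes the first obstacle.

In Sec. 5 we remove the second obstacle by Gaussian domination and conclude.

## 1. THE HEISENBERG MODEL AND THE INSTANTON GAS

Let $\mathbb T=\mathbb C/(\mathbb Z+i\mathbb Z)$ and, for $L$ even, $\Lambda=(L^{-1}\mathbb Z/\mathbb Z)^2\subset\mathbb T$. A bond is a pair $e=(x,y)$ with $y=x+1/L$ or $y=x+i/L$, and $\nabla f(e)=f_y-f_x$. The Hamiltonian and the Gibbs measure on $(S^2)^\Lambda$ are

$$H(\sigma)=\sum_e(1-\sigma_x\cdot\sigma_y),\qquad \mathbb P(d\sigma)=Z^{-1}e^{-\beta H(\sigma)}\prod_xd\sigma_x .$$

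We regard $\sigma$ as a step function in $L^2(\mathbb T;\mathbb R^3)$.

Let $M_D$ be the set of maps $u:\mathbb T\to S^2$ for which $w=(u^1+iu^2)/(1+u^3)$ is an elliptic function of degree $D$. It is empty for $D=1$, and a complex manifold of dimension $2D$ for $D\ge2$. With $\theta(z)=\theta_1(\pi z\,|\,i)$,

$$w(z)=c\prod_{j=1}^D\frac{\theta(z-a_j)}{\theta(z-b_j)},\qquad \sum a_j=\sum b_j. \tag{1.1}$$

On $M_D$ the $L^2$ and $C^\infty$ topologies agree. Indeed, along an $L^2$-convergent sequence one can extract limits of $a_j,b_j,c$, and the limit has degree $D$ only if no zero meets a pole.

Put $E(z)=|\theta(z)/\theta'(0)|^2e^{-2\pi(\operatorname{Im}z)^2}$. This is the periodic version of $|z|^2$. Off a null set the zeros and poles are simple, and $(c,a_1,\dots,a_D,b_1,\dots,b_{D-1})$ are local coordinates. The *instanton gas* is the measure on $M_D$ given in these coordinates by

$$d\mu_D=\frac{\prod_{i<j}E(a_i-a_j)E(b_i-b_j)}{\prod_{i,j}E(a_i-b_j)}\;\frac{d^2c}{|c|^2}\prod_{i\le D}d^2a_i\prod_{j<D}d^2b_j. \tag{1.2}$$

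Each map is counted once, so integration over labelled points carries the factor $(D!)^{-2}$. Finally let

$$\lambda=16\sqrt2\,e^{\pi/2-1}\,\beta L\,e^{-2\pi\beta},\qquad \mathcal R(u)=\frac1{24}\int_{\mathbb T}|\partial_1^2u|^2+|\partial_2^2u|^2 .$$

We write $K^\delta$ for the open $\delta$-neighbourhood of a set $K$ in $L^2(\mathbb T;\mathbb R^3)$.

**Theorem 1.1.** *There is an absolute constant $A$ with the following property. Let $D\ge2$ and let $K\subset M_D$ be compact. Then there are $\delta>0$ and a compact set $K'\subset M_D$ such that, whenever $L\to\infty$ through even integers with*

$$\beta\ge(\log L)^A,\qquad \beta/L^2\to\alpha\in[0,\infty), \tag{1.3}$$

*the following hold.*

*(i) For every bounded continuous $F$ on $L^2(\mathbb T;\mathbb R^3)$ vanishing outside $K^\delta$,*

$$8\pi^2\beta\,\lambda^{-2D}\;\mathbb E\,F(\sigma)\longrightarrow\int_{M_D}F\,e^{\alpha\mathcal R}\,d\mu_D .$$

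*(ii) The probability that $\sigma\in K^\delta$ and $\min_{u\in K'}\max_x|\sigma_x-u(x)|>\beta^{-1/3}$ is $o(\beta^{-1}\lambda^{2D})$.*

The case $\alpha=0$ is the Coulomb gas. Let $\deg\sigma$ be the degree of the interpolation of $\sigma$ by geodesic triangles [4].

**Corollary 1.2.** *Under the same assumptions:*

*(a) Let $U\subset K^{\delta/2}$ be open, with $\mu_D(U)>0=\mu_D(\partial U)$. The law of $\sigma$ conditioned on $U$ converges weakly to the normalized restriction of $e^{\alpha\mathcal R}\mu_D$ to $U$.*

*(b) $\mathbb P(\sigma\in K^{\delta/2}\mid\deg\sigma=D)\to0$.*

*Proof:* Part (a) follows from (i) by the portmanteau theorem. For (b), note that a configuration uniformly close to an element of a fixed compact subset of $M_D$ has degree $D$. So (i) and (ii) give $\liminf8\pi^2\beta\lambda^{-2D}\,\mathbb P(\deg\sigma=D)\ge\mu_D(K_1)$ for every compact $K_1$. The factor $d^2c/|c|^2$ makes $\mu_D(M_D)$ infinite, whereas $\mathbb P(K^{\delta/2})=O(\beta^{-1}\lambda^{2D})$. ∎

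*Remarks.* (1) By (b), the restriction to compact sets cannot be replaced by conditioning on the degree alone.

(2) One has $\lambda=mL/4\pi$, where $m=\frac8e\sqrt{32}\,e^{\pi/2}\,2\pi\beta e^{-2\pi\beta}$ is the mass gap predicted in [15], converted to lattice units by [20]. We do not use that prediction.

(3) We have not optimized $A$. We do not treat the sum over $D$, tori larger than the correlation length, or Kac interactions.

**Notation.** For functions on sites or bonds, $|\cdot|_p$ is the $\ell^p$ norm and $(\cdot,\cdot)$ the $\ell^2$ product. We define $\operatorname{div}$ by $(a,\nabla f)=-(\operatorname{div}a,f)$, and $\Delta_\Lambda=\operatorname{div}\nabla$. On sites we also use $\langle f,f'\rangle=L^{-2}(f,f')$, its norm $\|f\|$, and $N(f)^2=|\nabla f|_2^2+\|f\|^2$. Since the Green function is $O(\log L)$,

$$|f|_\infty^2\le C\log L\;N(f)^2,\qquad |f|_\infty^2\le C\log L\,\big(|\nabla f|_2^2+|f_0|^2\big). \tag{1.4}$$

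Constants $c,C$ may depend on $D$, $K$ and $\sup\beta/L^2$, and $L$ is always large.

## 2. THE COULOMB GAS AS A RATIO OF DETERMINANTS

For $u\in M_D$, the tangent fields $v\perp u$ are the sections of the holomorphic hermitian line bundle $u^*TS^2$. This bundle has degree $2D$ and curvature $B=\frac12|\nabla u|^2$. Since $u$ is conformal, the second variation of the energy is

$$\int|\nabla v|^2-|\nabla u|^2|v|^2=\int|\nabla^uv|^2-B|v|^2=\int v\cdot J_uv,\qquad J_u=4\,\partial_{\bar z}^*\partial_{\bar z},$$

where $\nabla^u$ is the covariant derivative. So $J_u\ge0$ and $\ker J_u=T_uM_D$.

Let $\mathrm{vol}$ be the volume of the $L^2$ metric on $M_D$. Let $\det'$ denote the product of the nonzero eigenvalues, zeta-regularized for differential operators. The eigenvalues of $J_u$ are counted with complex multiplicity.

**Proposition 2.1** (cf. [3, 10, 24, 26])**.**

$$\frac{\det'(-\Delta)}{\det'J_u}\,d\mathrm{vol}(u)=\frac1{4\pi^2}\Big(\frac{8\pi}e\Big)^{2D}d\mu_D(u).$$

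*In particular, $\mu_D$ has a smooth positive density and is invariant under rotations of $S^2$.*

*Proof:* Let $\eta=\eta(i)$ be the value of Dedekind's function, and define $G$ by $e^{G}=(2\pi\eta^2)^2E$. Then $\Delta G=4\pi(\delta_0-1)$, $\int G=0$ and $\det'(-\Delta)=\eta^4$.

Consider a holomorphic line bundle of degree $n>0$ on $\mathbb T$, with a metric $|\cdot|_0$ of constant curvature $B_0=2\pi n$. Write $\Box=4\partial_{\bar z}^*\partial_{\bar z}$, and let $\mathrm{Gr}$ be the Gram determinant of a fixed basis $s_1,\dots,s_n$ of holomorphic sections. We use three known facts.

- The anomaly formula [23]: for the metric $e^{-f}|\cdot|_0^2$, whose curvature is $B=B_0+\frac12\Delta f$,
$$\frac{\mathrm{Gr}}{\det'\Box}=\frac{\mathrm{Gr}_0}{\det'\Box_0}\exp\Big(-\frac1{4\pi}\int f\,(B+B_0)\Big). \tag{2.1}$$
- The eigenvalues of $\Box_0$ are the Landau levels $2kB_0$, $k\ge0$, each of multiplicity $n$. Hence $\det'\Box_0=(2n)^{-n/2}$.
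- The theta determinant identity [11, 25]: if $z_*$ is the sum of the zeros of a section, then
$$|\det s_k(z_l)|_0^2=\mathrm{Gr}_0\,(2n)^{n/2}\eta^{2n}\exp\Big(G\big(\textstyle\sum z_l-z_*\big)+\sum_{k<l}G(z_k-z_l)\Big). \tag{2.2}$$

Write (1.1) as $w=P/Q$. Here $P,Q$ are sections of a bundle of degree $D$, with a metric such that $\log|Q|_0^2=\sum G(\cdot-b_j)$ and $\log|P|_0^2=\log p+\sum G(\cdot-a_i)$ for some constant $p>0$. Put $\rho=|P|_0^2+|Q|_0^2$. A variation $\dot w$ corresponds to the section $s=Q^2\dot w$ of the square of this bundle, and its squared length on the sphere is $4|s|_0^2/\rho^2$. Thus $n=2D$ and $f=2\log(\rho/2)$.

The function $\log(1+|w|^2)$ has mean 1 on the sphere, so $\int B\log(1+|w|^2)=4\pi D$. Using $\log\rho=\log(1+|w|^2)+\log|Q|_0^2$ and $B=B_0+\Delta\log\rho$, and integrating by parts, we get

$$\int(B+B_0)\log\rho=4\pi D+4\pi\sum_j\log\rho(b_j).$$

The exponential in (2.1) is therefore $16^De^{-2D}p^{-2D}\exp\big(-2\sum_{i,j}G(a_i-b_j)\big)$.

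Now let $(z_1,\dots,z_n)=(a_1,\dots,a_D,b_1,\dots,b_D)$, and take the basis associated with the coordinates $z_1,\dots,z_{n-1},\log c$. Then $s_n=PQ$, and $s_k(z_l)=\pm\delta_{kl}(PQ)'(z_l)$ for $k,l<n$. Apply (2.2) at $z_1,\dots,z_{n-1}$ and a generic last point $z$. The matrix is triangular and the terms containing $z$ cancel, which leaves

$$\frac{\mathrm{Gr}_0}{\det'\Box_0}=\eta^{-2n}p^{n}(2\pi\eta^2)^{2n-2}\exp\sum_{k<l\le n}G(z_k-z_l).$$

Since $\mathrm{Gr}$ is the density of $\mathrm{vol}$, it remains to multiply these factors. Replacing $e^G$ by $E$ gives a further factor $(2\pi\eta^2)^{-2D}$, and the powers of $p$ and $\eta$ cancel. ∎

## 3. THE HESSIAN ON THE LATTICE

From now on we fix $u_0\in M_D$ and a small closed coordinate ball $\mathcal B\subset M_D$ centred at $u_0$. By rotation invariance we may assume that the maps in $\mathcal B$ have simple, uniformly separated poles. All estimates are uniform in $u\in\mathcal B$.

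Put $q_x=\sum_{y\sim x}(1-u_x\cdot u_y)=L^{-2}|\nabla u(x)|^2+O(L^{-4})$. Taylor's formula and the harmonic map equation give

$$H(u)=4\pi D-L^{-2}\mathcal R(u)+O(L^{-4}),\qquad -\Delta_\Lambda u=qu+\tau,\quad\tau\perp u,\quad|\tau|_\infty=O(L^{-4}). \tag{3.1}$$

Choose an $L^2$-orthonormal basis $\chi_1,\dots,\chi_{4D}$ of $T_uM_D$, smooth in $u$. For $v:\Lambda\to\mathbb R^3$ set $\pi_uv=(\langle\chi_k,v\rangle)_k\in\mathbb R^{4D}$ and

$$\mathcal Q_u(v)=|\nabla v|_2^2-\sum_xq_x|v_x|^2+|\pi_uv|^2 .$$

On tangent fields the first two terms are the Hessian of $H$, and the last one lifts its approximate zero modes. On these fields we write $\mathcal Q_u(v)=\langle v,A_uv\rangle$. The continuous analogue of $A_u$ is $\tilde J_u$, the sum of $J_u$ and the orthogonal projection on its kernel.

**Lemma 3.1.** *(a) The $k$-th eigenvalue of $A_u$ is at least $ck-C$. If $u_L\to u$, the $k$-th eigenvalue of $A_{u_L}$ converges to that of $\tilde J_u$, regarded as a real operator.*

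*(b) There are $c_0\in(0,1)$ and $C_1$ such that $\mathcal Q_u(v)+C_1\|u\cdot v\|^2\ge c_0N(v)^2$ for all $v:\Lambda\to\mathbb R^3$.*

*Proof:* The lower bound in (a) follows from $\mathcal Q_u(v)\ge|\nabla v|_2^2-C\|v\|^2$ by min–max.

Piecewise affine interpolation preserves the Dirichlet energy. So a sequence with $N(v_L)$ bounded has a subsequence converging weakly in $H^1$ and strongly in $L^2$. The forms are lower semicontinuous along it, and the limit is tangent if $\|u_L\cdot v_L\|\to0$. Conversely, the forms converge on smooth tangent fields, projected on the tangent planes of $u_L$ and restricted to $\Lambda$. Min–max now gives the convergence in (a).

If (b) failed, there would be a sequence with $L\to\infty$, $N(v_L)=1$, $\limsup\mathcal Q_{u_L}(v_L)\le0$ and $\|u_L\cdot v_L\|\to0$. Its limit vanishes because $\tilde J_u>0$. Then $\|v_L\|\to0$ and $\mathcal Q_{u_L}(v_L)\to1$, a contradiction. ∎

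**Proposition 3.2.** *As $L\to\infty$,*

$$\mathcal D_L(u):=\frac{\det'(-L^2\Delta_\Lambda)}{(\det A_u)^{1/2}}=(1+o(1))\,(32e^\pi L^2)^D\,\frac{\det'(-\Delta)}{\det'J_u}.$$

*Proof:* By compactness it suffices to consider $u=u_L$ converging in $\mathcal B$. Let $A^0$ be $-L^2\Delta_\Lambda$ plus the projection on constants, and put $\Theta_L(t)=\frac12\operatorname{Tr}e^{-tA_u}-\operatorname{Tr}e^{-tA^0}$. Then $\log\mathcal D_L=\int_0^\infty\Theta_L\,dt/t$. By Lemma 3.1, $\Theta_L(t)$ converges to its continuous analogue $\Theta(t)$, and $|\Theta_L(t)|\le Ce^{-ct}$ for $t\ge1$.

Let $p_s$ be the kernel of the walk on $\mathbb Z^2$ that jumps at rate 1 to each neighbour. Let $p_s(1)$ be its value at a neighbour of the origin. We claim that

$$\Theta_L(t)=D\,k(tL^2)+O(t)\quad(0<t\le1),\qquad k(s)=4\pi s\big(2p_s(0)-p_s(1)\big). \tag{3.2}$$

It is classical that $k(s)\to1$, that $\int_0^\infty(p_s(0)-p_s(1))ds=\frac14$, and that $4\pi\int_0^Sp_s(0)ds=\log(32S)+\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant. So (3.2) and dominated convergence give

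$$\log\mathcal D_L=D\log(32e^\pi L^2)+\Big[D\gamma_E+\int_0^1(\Theta-D)\frac{dt}t+\int_1^\infty\Theta\,\frac{dt}t\Big]+o(1).$$

The bracket is the logarithm of the ratio of zeta-regularized determinants. It remains to prove (3.2).

The finite rank terms of $A_u$ and $A^0$ contribute $O(t)$, and we drop them. Put $s=tL^2$, and let $\Pi_x$ be the projection on $u_x^\perp$. The operator $-L^{-2}A_u$ becomes $v\mapsto\sum_{y\sim x}(\Pi_xv_y-v_x)+q_xv_x$. By the Feynman–Kac formula, the trace of its semigroup is

$$\sum_x\mathbf E_x\Big[e^{\int_0^sq(X_r)dr}\operatorname{tr}(\Pi_{x_0}\cdots\Pi_{x_n});\,X_s=x\Big],$$

where $x_0,\dots,x_n$ are the successive positions of the walk $X$ on $\Lambda$.

The projection from one tangent plane to the next is parallel transport, composed with a contraction of one direction by the factor $1-m_i$. Here $m_i=1-u_{x_{i-1}}\cdot u_{x_i}=O(L^{-2})$. If $\psi$ is the holonomy angle of the loop, the trace is therefore $(2-\sum m_i)\cos\psi+O(n^2L^{-4})$. Half of the integrand is then

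$$1+\int_0^sq(X_r)dr-\frac12\sum m_i+O\big(1-\cos\psi+(n^2+s^2)L^{-4}\big). \tag{3.3}$$

The term 1 gives $\operatorname{Tr}e^{s\Delta_\Lambda}$. Since $\sum q_x=2H(u)$, the next two terms give $H(u)\,s\,(2p_s(0)-p_s(1))$, with the kernel of the torus in place of $p_s$. The two kernels differ by $O(L^{-2})$ for $s\le L^2$, so this equals $Dk(s)+O(t)$.

For the error term, cut the loop at time $s/2$. By time reversal the two halves play the same role. For a nonnegative function $Y$ of the first half,

$$\mathbf E_x[Y;X_s=x]\le C\min(1,s^{-1})\,\mathbf E_xY. \tag{3.4}$$

The number of jumps has second moment $O(s+s^2)$. By Doob's $L^4$ inequality, the walk leaves a small fixed ball around $x$ with probability $O((s+s^2)L^{-4})$.

Inside this ball, $\psi$ is the sum over the jumps of the signed area $\mathcal A(y,y')$ of the spherical triangle $(u_x,u_y,u_{y'})$. This function is smooth and vanishes when $y=x$ or $y'=y$. Hence, for $y'\sim y$,

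$$|\mathcal A(y,y')|\le C|y-x|/L,\qquad\Big|\sum_{y'\sim y}\mathcal A(y,y')\Big|\le CL^{-2}.$$

Stop the sum at the exit from the ball and split it into a martingale and a drift. Since $\mathbf E_x|X_r-x|^2\le4r/L^2$, its second moment is $O(s^2L^{-4})$.

By (3.4), the error in (3.3) contributes $O(sL^{-4})$ for each $x$, and so $O(t)$ in total. ∎

## 4. SPIN WAVES AND THEIR CURRENTS

Let $\kappa=\beta^{2/A}$, so that $\log L\le\kappa^{1/2}$, and let $\varepsilon=\kappa^{20}\beta^{-1/2}$. In an expression $\kappa^C$ the exponent is always absolute and independent of $A$. We take $A$ so large that all the quantities $\kappa^C\beta^{-1/2}$ below are at most $\beta^{-1/3}$. We write $Y\prec s$ if $|Y|\le\kappa^Cs$ outside an event of probability $O(e^{-\kappa^{30}})$.

We use three known results.

- **Gaussian domination** [12]. For $L$ even and $h:\Lambda\to\mathbb R^3$,
$$\mathbb E\,e^{\beta(\nabla h,\nabla\sigma)}\le e^{\beta|\nabla h|_2^2/2}. \tag{4.1}$$
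- **Caffarelli's theorem** [5], in the form stated in [6]. If $D^2V_1\le a_1$ and $D^2V_2\ge a_2>0$, the Brenier map from the probability density $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{a_1/a_2}$-Lipschitz.
- **Gaussian concentration** [21]. An odd $\ell$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\mathbb Ee^\Phi\le e^{\ell^2/2}$, and $\|\Phi\|_{L^p}\le C\sqrt p\,\big\||D\Phi|\big\|_{L^p}$ for $p\ge2$.

### 4.1. Conditioning on One Component

Let $\mathbb P^\circ$ be the probability measure proportional to $e^{\beta\sigma_0\cdot e_3}\,\mathbb P$. It amounts to adding one bond, from the site 0 to a frozen spin $e_3$. Rotation invariant events have the same probability under $\mathbb P$ and $\mathbb P^\circ$.

By (4.1), each component of $\sigma_x-\sigma_0$ is sub-Gaussian with variance $O(\beta^{-1}\log L)$. Under $\mathbb P^\circ$, the spin $\sigma_0$ has density proportional to $e^{\beta\sigma_0\cdot e_3}$. Thus, with $\Omega_r=\{|\sigma-e_3|_\infty\le r\}$,

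$$\mathbb P^\circ(\Omega_\varepsilon^c)\le e^{-\kappa^{39}}. \tag{4.2}$$

Let $\mathcal H$ be $\mathbb R^\Lambda$ with the norm $|f|_{\mathcal H}^2=|\nabla f|_2^2+f_0^2$. A *free field* is a standard Gaussian vector of $\mathcal H$. By (1.4), $|f|_\infty^2\le\kappa|f|_{\mathcal H}^2$.

Write

$$\sigma=(\xi,\zeta,1+\omega)=(\xi,\;r\sin\varphi,\;r\cos\varphi),\qquad r=\sqrt{1-\xi^2}.$$

Given $\xi$, the angles $\varphi$ form a plane rotator with couplings $\beta r_xr_y$. This device is standard (see [1, 7]), and so is the replacement of the cosine by a convex potential at low temperature [17].

Choose a smooth even $V$ with $V=1-\cos$ on $[-4\varepsilon,4\varepsilon]$ and $1-C\varepsilon^2\le V''\le1$ on $\mathbb R$. For $|\xi|_\infty\le\varepsilon$, let $\nu_\xi$ be the probability measure on $\mathbb R^\Lambda$ proportional to $\exp(-\beta\sum r_xr_yV(\nabla\varphi))\,d\varphi$. The sum includes the added bond, with $r=1$ and $\varphi=0$ at its frozen end.

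Let $\tilde{\mathbb P}$ be the law obtained by drawing $\xi$ from $\mathbb P^\circ$ conditioned on $|\xi|_\infty\le\varepsilon$, and then $\varphi$ from $\nu_\xi$.

**Lemma 4.1.** *(a) There is an odd map $T_\xi:\mathcal H\to\mathcal H$ carrying the free field to $\nu_\xi$, such that $\sqrt\beta\,T_\xi-\mathrm{Id}$ is $C\varepsilon^2$-Lipschitz.*

*(b) One has $\nu_\xi(|\varphi|_\infty>2\varepsilon)\le e^{-\kappa^{39}}$. The total variation distance between $\mathbb P^\circ$ and $\tilde{\mathbb P}$ is $O(e^{-\kappa^{39}})$, and $\mathbb P^\circ(\,\cdot\cap\Omega_\varepsilon)\le2\tilde{\mathbb P}$.*

*Proof:* The potential of $\sqrt\beta\,\varphi$ has Hessian between $1-C\varepsilon^2$ and $1$ on $\mathcal H$. Apply Caffarelli's theorem to the Brenier map and to its inverse. The derivative of this map is symmetric and nonnegative, so it lies between $1$ and $1+C\varepsilon^2$. By uniqueness the map is odd and depends continuously on $\xi$. This proves (a).

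The first bound in (b) follows by concentration. On $\{|\varphi|_\infty\le2\varepsilon\}$, which contains $\Omega_\varepsilon$, the measures $\nu_\xi$ and $\mathbb P^\circ(\cdot\mid\xi)$ are proportional. Together with (4.2) this gives the other two assertions. ∎

### 4.2. The Currents

For functions on sites put $\bar f(e)=\frac12(f_x+f_y)$ and $f\wedge f'(e)=f_xf'_y-f'_xf_y$. Then

$$\sigma_x\times\sigma_y=\big(-\nabla\zeta+\zeta\wedge\omega,\;\;\nabla\xi-\xi\wedge\omega,\;\;\xi\wedge\zeta\big). \tag{4.3}$$

Call a deterministic real function $a$ on bonds *admissible* if $|a|_2^2\le\kappa$ and $|\operatorname{div}a|_1\le\kappa$. The norm $|a|_1$ may be of order $L$, so pointwise bounds on the currents will not suffice. From $f\wedge f'=2\bar f\,\nabla f'-\nabla(ff')$ we get

$$|(a,f\wedge f')|\le\kappa^2|f|_\infty|f'|_{\mathcal H}. \tag{4.4}$$

**Lemma 4.2.** *Let $a$ be admissible. Under $\mathbb P^\circ$ and under $\tilde{\mathbb P}$,*

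$$\sup_{|f|_{\mathcal H}\le1}\big(|(a\bar f,\zeta\wedge\omega)|+|(a\bar f,\xi\wedge\omega)|\big)\prec\beta^{-3/2}.$$

*Proof:* By Lemma 4.1(b) and the symmetry $\xi\leftrightarrow\zeta$ of $\mathbb P^\circ$, it suffices to treat the first term under $\tilde{\mathbb P}$. When $|\varphi|_\infty\le2\varepsilon$,

$$\zeta\wedge\omega=\varrho+\nabla(\zeta-\varphi),\qquad\varrho=\nabla\varphi-r_xr_yV'(\nabla\varphi),\qquad|\zeta-\varphi|_\infty\le C\varepsilon^3. \tag{4.5}$$

Since $|\operatorname{div}(a\bar f)|_1\le|\operatorname{div}a|_1|f|_\infty+|a|_2|\nabla f|_2\le\kappa^2$, the gradient contributes $O(\kappa^2\varepsilon^3)$.

Fix $\xi$ and a bond function $b$. Then $(b,\varrho)$ is an odd function of the free field, with Lipschitz constant $C\varepsilon^2\beta^{-1/2}|b|_2$. If $(f_k)$ is an orthonormal basis of $\mathcal H$, then

$$\sup_{|f|_{\mathcal H}\le1}(a\bar f,\varrho)^2=\sum_k(a\bar f_k,\varrho)^2,\qquad\sum_k|a\bar f_k|_2^2\le\kappa|a|_2^2\le\kappa^2 .$$

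So the supremum has $L^p$ norm at most $Cp\,\varepsilon^4\beta^{-1}\kappa^2$. Markov's inequality with $p=\kappa^{30}$ concludes. ∎

**Lemma 4.3.** *Let $a$ be admissible. One can couple $\sigma\sim\mathbb P^\circ$ with two independent free fields $g,g'$ so that, outside an event of probability $2e^{-\kappa^{10}}$,*

$$\sigma\in\Omega_\varepsilon,\qquad|\sqrt\beta\,\xi-g|_\infty+|\sqrt\beta\,\zeta-g'|_\infty+\big|\beta(a,\xi\wedge\zeta)-(a,g\wedge g')\big|\le\kappa^C\beta^{-1}.$$

*Proof:* By Lemma 4.1(b) we may work with $\tilde{\mathbb P}$. If $\varphi=T_\xi g'$, then $\sqrt\beta\,\varphi_x-g'_x$ is odd and $C\varepsilon^2\kappa^{1/2}$-Lipschitz in $g'$. With (4.5) this gives $|\sqrt\beta\,\zeta-g'|_\infty\prec\beta^{-1}$.

By symmetry we can therefore couple $\xi$ with a free field $g$ so that $|\sqrt\beta\,\xi-g|_\infty\prec\beta^{-1}$. Do this first. Then take $g'$ independent of $(\xi,g)$ and set $\varphi=T_\xi g'$. We have

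$$\beta(a,\xi\wedge\zeta)-(a,g\wedge g')=\big(a,(\sqrt\beta\,\xi-g)\wedge g'\big)+\big(a,\sqrt\beta\,\xi\wedge(\sqrt\beta\,\varphi-g')\big)+\Phi,$$

where $\Phi=\beta\big(a,\xi\wedge(\zeta-\varphi)\big)$. Given $(\xi,g)$, all three terms are odd in $g'$. By (4.4) and concentration, the first two are $\prec\beta^{-1}$.

The derivative of $\Phi$ is again a current. Indeed $\partial\zeta_x/\partial\varphi_x=1+\omega_x$, so the derivative of $\Phi$ with respect to $\varphi$ in the direction $f$ is $\beta(a,\xi\wedge(\omega f))$, and

$$\xi\wedge(\omega f)=\bar f\,(\xi\wedge\omega)+\tfrac12(\xi_x\omega_y+\omega_x\xi_y)\nabla f .$$

The first term is controlled by Lemma 4.2, which for this term rests on conditioning on the *other* component $\zeta$. The coefficient of $\nabla f$ is $O(\varepsilon^3)$ when $|\varphi|_\infty\le2\varepsilon$. Since $T_\xi$ is $2\beta^{-1/2}$-Lipschitz, we obtain $|D_{g'}\Phi|\prec\beta^{-1}$.

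Moreover $|D_{g'}\Phi|\le L^C$ always. So for $p=\kappa^{10}$ its $L^p$ norm is at most $\kappa^C\beta^{-1}+CL^Ce^{-\kappa^{20}}$. Apply the $L^p$ concentration inequality conditionally on $(\xi,g)$ and integrate. This yields $\|\Phi\|_{L^p}\le\kappa^C\beta^{-1}$, and Markov's inequality concludes. ∎

Now consider a perturbation of the Hamiltonian of the form

$$W(\sigma)=\sum_e\sigma_x\cdot S_e\sigma_y+\sum_e\mathbf a_e\cdot(\sigma_x\times\sigma_y), \tag{4.6}$$

where the $S_e$ are $3\times3$ matrices with $\sum_e|S_e|\le\kappa$, and the three components of $\mathbf a$ are admissible. Let $W_0,W_1,W_2$ be the terms of degree $0,1,2$ in the Taylor expansion of $W$ at $\sigma\equiv e_3$, in the variables $(\xi,\zeta)$. Put $X=\beta(W-W_0-W_1)$.

**Proposition 4.4.** *One can couple $\sigma\sim\mathbb P^\circ$ with a pair $\mathbf g=(g,g')$ of independent free fields so that, outside an event of probability $3e^{-\kappa^{10}}$,*

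$$|\sqrt\beta\,(\sigma-e_3)-(\mathbf g,0)|_\infty+|X-W_2(\mathbf g)|\le\kappa^C\beta^{-1/2}. \tag{4.7}$$

*Moreover,*

$$\mathbb E^\circ\big[e^{2|X|};\Omega_{\kappa/\sqrt\beta}\big]+\mathbb E\big[e^{2|W_2(\mathbf g)|};|\mathbf g|_\infty\le2\kappa\big]\le e^{\kappa^7}. \tag{4.8}$$

*Proof:* For the $S$ terms, (4.7) follows from Taylor's formula and the uniform bounds of Lemma 4.3. For the currents it follows from (4.3), Lemma 4.2 with $f\equiv1$, and Lemma 4.3.

On the events in (4.8), the $S$ terms contribute $O(\kappa^3)$. Given $g$ with $|g|_\infty\le2\kappa$, the variable $(a,g\wedge g')$ is Gaussian with variance at most $4\kappa^6$, by (4.4). This bounds the second expectation.

For the first, by Hölder's inequality it suffices to bound the exponential moments of order $\pm8$ of the three current terms. For $\beta(a,\zeta\wedge\omega)$, use (4.5), the bound $\mathbb P^\circ(\cdot\cap\Omega_\varepsilon)\le2\tilde{\mathbb P}$ and concentration: the moment is $O(1)$. The term $\beta(a,\xi\wedge\omega)$ is symmetric.

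In $\beta(a,\xi\wedge\zeta)$, the bonds with $|a_e|>\frac18$ contribute $O(\kappa^2|a|_2^2)$. Set $\vartheta_e=0$ on these bonds and $\vartheta_e=\pm\arcsin8a_e$ on the others. Given $\omega$, the field $(\xi,\zeta)$ is a ferromagnetic plane rotator. Twisting its bonds by $\vartheta$ cannot increase its partition function, because $e^{J\cos}$ has nonnegative Fourier coefficients. Thus

$$\mathbb E^\circ\exp\Big(\beta\sum_e\big[\sin\vartheta_e\;\xi\wedge\zeta(e)-(1-\cos\vartheta_e)(\xi_x\xi_y+\zeta_x\zeta_y)\big]\Big)\le1 .$$

On $\Omega_{\kappa/\sqrt\beta}$ the second part of the exponent is $O(\kappa^2|a|_2^2)$. The required moment is therefore $e^{O(\kappa^3)}$. ∎

## 5. THE GIBBS MEASURE NEAR AN INSTANTON

### 5.1. The Weight of One Instanton

For $u\in\mathcal B$ define

$$\phi_u(\sigma)=e^{-\beta|\pi_u(\sigma-u)|^2/2}\;\mathbf 1\{|\sigma-u|_\infty\le\kappa\beta^{-1/2}\}.$$

**Proposition 5.1.** $\ \mathbb E\,\phi_u=(1+o(1))\,(2\beta)^{-1}e^{-\beta H(u)}\,\mathcal D_L(u)$.

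*Proof:* Let $R_x$ be the rotation about a horizontal axis that takes $e_3$ to $u_x$, with an arbitrary choice at a pole. It is a smooth function of $w$ away from the poles, and of $(1/w,w/|w|)$ near them. The poles are simple, so its $k$-th derivatives are $O(\operatorname{dist}(x,\text{poles})^{-k})$.

The substitution $\sigma_x\mapsto R_x\sigma_x$ preserves $\prod d\sigma_x$, and

$$H(R\sigma)=H(\sigma)+W(\sigma),\qquad W(\sigma)=\sum_e\sigma_x\cdot U_e\sigma_y,\qquad U_e=1-R_x^{-1}R_y .$$

Put $d_x=1+L\operatorname{dist}(x,\text{poles})$. Then $U_e=O(d_x^{-1})$ and $U_e+U_e^T=U_e^TU_e=O(d_x^{-2})$. The values of $U$ on consecutive collinear bonds differ by $O(d_x^{-2})$. Since $\sum d_x^{-2}=O(\log L)$, splitting $U_e$ into symmetric and antisymmetric parts puts $W$ in the form (4.6).

Let $v_x=R_x(\xi_x,\zeta_x,0)$. Expanding $H(R\sigma)$ and $H(\sigma)$ gives

$$W_0=H(u),\qquad W_1=(\tau,v),\qquad 2W_2=\mathcal Q_u(v)-|\pi_uv|^2-|\nabla\xi|_2^2-|\nabla\zeta|_2^2 .$$

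By (3.1) and (1.3), $\beta W_1=o(1)$ on $\Omega_{\kappa/\sqrt\beta}$. Also $\pi_u(R\sigma-u)=\pi_uv$, and $\mathbb E\,e^{\beta\omega_0}=(1-e^{-2\beta})/2\beta$ because $\sigma_0$ is uniform under $\mathbb P$. Therefore

$$\mathbb E\,\phi_u=\frac{1+o(1)}{2\beta}\,e^{-\beta H(u)}\;\mathbb E^\circ\Big[e^{-X-\beta|\pi_uv|^2/2+\beta|\sigma_0-e_3|^2/2};\,\Omega_{\kappa/\sqrt\beta}\Big].$$

We apply Proposition 4.4. By (4.8) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$, both for $\sigma$ and for $\mathbf g$. Up to a factor $1+o(1)$ and an additive $o(1)$, the last expectation thus lies between

$$\mathbb E\big[e^{-Y};|\mathbf g|_\infty\le\kappa/2\big]\quad\text{and}\quad\mathbb E\,e^{-Y},\qquad\text{where }2Y=\mathcal Q_u\big(R(\mathbf g,0)\big)-|g|_{\mathcal H}^2-|g'|_{\mathcal H}^2 .$$

The form $|\cdot|_{\mathcal H}^2$ has determinant $L^{-2}\det'(-\Delta_\Lambda)$, by the matrix-tree theorem. Hence

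$$\mathbb E\,e^{-Y}=\frac{L^{-2}\det'(-\Delta_\Lambda)}{\det(L^{-2}A_u)^{1/2}}=\mathcal D_L(u).$$

By Proposition 3.2 this tends to infinity, so the additive errors are harmless. Under the Gaussian law tilted by $e^{-Y}$, each $\mathbf g_x$ has variance $O(\log L)$, by Lemma 3.1(b) and (1.4). So the constraint $|\mathbf g|_\infty\le\kappa/2$ costs only a factor $1-o(1)$. ∎

### 5.2. Stability

Next we show that a field close to an instanton in $L^2$ is uniformly close to one. The exceptional probability has to be small compared with $e^{-4\pi D\beta}$.

**Proposition 5.2.** *There is $\delta_1>0$, depending only on $\mathcal B$, such that for every fixed $C_2$, all large $L$, and all $u\in\mathcal B$ and $x\in\Lambda$, the event*

$$\mathcal E=\Big\{\|\sigma-u\|\le\delta_1,\quad|\pi_u(\sigma-u)|\le C_2\beta^{-1/2},\quad|\sigma_x-u_x|\ge\tfrac14\kappa\beta^{-1/2}\Big\}$$

*has probability at most $e^{-4\pi D\beta-\kappa}$.*

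*Proof:* Put $v=\sigma-u$, so that $u\cdot v=-|v|^2/2$ at each site. Define the measure $\hat{\mathbb P}=e^{\beta(\nabla u,\nabla\sigma)-\beta H(u)}\,\mathbb P$. By (3.1),

$$(\nabla u,\nabla\sigma)-H(u)=H(u)-\tfrac12\sum_yq_y|v_y|^2+(\tau,v).$$

Since $\beta=O(L^2)$, it follows that

$$\mathbb P(\mathcal E)\le Ce^{-4\pi D\beta}\;\hat{\mathbb E}\Big[e^{\frac\beta2\sum q_y|v_y|^2};\mathcal E\Big]. \tag{5.1}$$

Applying (4.1) to $u+h$ gives $\hat{\mathbb E}\,e^{\beta(\nabla h,\nabla v)}\le e^{\beta|\nabla h|_2^2/2}$. Average this over a Gaussian $h$. For every symmetric operator $0\le M<1$ on the space of gradients, we get

$$\hat{\mathbb E}\,e^{\frac\beta2(\nabla v,M\nabla v)}\le\det(1-M)^{-1/2}. \tag{5.2}$$

We now construct an $M$ that dominates the exponent in (5.1) on $\mathcal E$. Split $v=v_<+v_>$ into Fourier modes with frequencies $|k|\le k_0$ and $|k|>k_0$. Then

$$|v_<|_\infty\le Ck_0\|v\|,\qquad\|v_>\|^2\le Ck_0^{-2}|\nabla v|_2^2 .$$

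Since $|v|\le2$, we have $|v|^4\le16|v_<|^4+16|v_>|^2$ pointwise. So on $\mathcal E$,

$$\|u\cdot v\|^2\le\Gamma(v):=Ck_0^2\delta_1^2\|v\|^2+4\|v_>\|^2. \tag{5.3}$$

Define a quadratic form on all fields $v:\Lambda\to\mathbb R^3$ by

$$\Psi(v)=\sum_yq_y|v_y|^2-|\pi_uv|^2+C_1\big(\Gamma(v)-\|u\cdot v\|^2\big)+c_1\frac{|v_x|^2}{\log L}.$$

Choose $k_0$ large, and then $\delta_1$ and $c_1$ small. By Lemma 3.1(b) and (1.4),

$$\Psi(v)\le|\nabla v|_2^2-\tfrac{c_0}2N(v)^2,\qquad|\Psi(v)|\le C\,n(v)^2,\quad\text{where } n(v)^2=\|v\|^2+\frac{|v_x|^2}{\log L}.$$

In particular $\Psi$ is uniformly negative definite on constants. So $\tilde\Psi(\nabla v)=\max_{m\in\mathbb R^3}\Psi(v+m)$ is a quadratic form in $\nabla v$. It is at most $(1-c_0/2)|\nabla v|_2^2$, and at most $Cn(v)^2$ when $v$ has mean zero.

On fields of mean zero, the trace of $n^2$ relative to $|\nabla v|_2^2$ is $O(\log L)$. Hence the positive part $M$ of $\tilde\Psi$ satisfies $M\le1-c_0/2$ and $\operatorname{Tr}M\le C\log L$. The right side of (5.2) is then at most $L^C$.

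On $\mathcal E$, (5.3) gives

$$\beta\sum_yq_y|v_y|^2\le\beta(\nabla v,M\nabla v)+C_2^2-\frac{c_1\kappa^2}{16\log L}.$$

Insert this in (5.1), and use (5.2) and $\log L\le\kappa^{1/2}$. ∎

### 5.3. Proof of Theorem 1.1

By a partition of unity it suffices to treat $K=\{u_0\}$, with $K'=\mathcal B$. Take $\delta<\delta_1/2$ so small that $M_D\cap K^{3\delta}$ lies in the ball concentric with $\mathcal B$ of half its radius. For large $L$, the restriction $u\mapsto u|_\Lambda$ is uniformly bi-Lipschitz on $\mathcal B$, for both $\|\cdot\|$ and $|\cdot|_\infty$.

For $\sigma\in K^\delta$, let $u_*$ minimize $\|\sigma-u\|$ over $\mathcal B$. It lies in the smaller ball, so $\pi_{u_*}(\sigma-u_*)=0$. Call $\sigma$ *good* if $|\sigma-u_*|_\infty\le\frac12\kappa\beta^{-1/2}$.

Fix a $\beta^{-1/2}$-net of $\mathcal B$ with $O(\beta^{2D})$ points. If $\sigma$ is not good, it belongs to the event $\mathcal E$ for the net point $u$ nearest to $u_*$ and for some $x$. By Proposition 5.2,

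$$\mathbb P(\sigma\in K^\delta\text{ is not good})\le L^Ce^{-4\pi D\beta-\kappa}=o(\beta^{-1}\lambda^{2D}). \tag{5.4}$$

This proves (ii).

For (i) we may assume $F\ge0$. Put

$$I(\sigma)=\Big(\frac\beta{2\pi}\Big)^{2D}\int_{\mathcal B}\phi_u(\sigma)\,d\mathrm{vol}(u).$$

For a given $\sigma$, the integrand is supported in a set of diameter $O(\kappa\beta^{-1/2})$. On the convex hull of this set, the map $u\mapsto\pi_u(\sigma-u)$ has differential $-\mathrm{Id}+o(1)$ in the frame $(\chi_k)$. It is therefore injective, with Jacobian $1+o(1)$. Changing variables gives $I\le1+o(1)$ for every $\sigma$.

If $\sigma$ is good, the indicator in $\phi_u$ equals 1 for all $u$ within $c\kappa\beta^{-1/2}$ of $u_*$, and the map vanishes at $u_*$. So $I(\sigma)=1+o(1)$ for good $\sigma$.

Finally, $F(\sigma)=F(u)+o(1)$ uniformly on the support of $\phi_u$, because $F$ is continuous and $\mathcal B$ is compact. With (5.4) we conclude that

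$$\mathbb E\,F=\Big(\frac\beta{2\pi}\Big)^{2D}\int_{\mathcal B}\big(F(u)+o(1)\big)\,\mathbb E\,\phi_u\;d\mathrm{vol}(u)+o(\beta^{-1}\lambda^{2D}).$$

By (3.1) and Propositions 5.1, 3.2 and 2.1, the main term is

$$\frac1{8\pi^2\beta}\Big[\Big(\frac\beta{2\pi}\Big)^2\,32e^\pi L^2\,\Big(\frac{8\pi}e\Big)^2e^{-4\pi\beta}\Big]^D\Big(\int F\,e^{\alpha\mathcal R}\,d\mu_D+o(1)\Big).$$

The square bracket equals $\lambda^2$. ∎
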